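# Equilibrium Selection by Nesterov's Accelerated Gradient Dynamics in Games with a Continuum of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equilibrium the dynamics $\ddot x+\frac rt\dot x+F(x)=0$ select when the pseudo-gradient $F$ of a smooth game vanishes on a manifold. We study regular equilibria, where the Jacobian is smoothly symmetrizable with nonnegative spectrum and its null space is the tangent space. For $r>2$ all of them are Lyapunov stable. For $r<2$, and for $r=2$ in potential games, almost no trajectory converges to one that fails an explicit test of robustness to trembles. In potential games with $1<r\le2$, almost every trajectory with a regular nonresonant limit ends at a second-order critical point of a weighted sum of the square roots of the Hessian eigenvalues. For least squares in squared variables with $m$ generic equations and $r=2$, almost every bounded trajectory whose loss tends to zero accumulates only at points with fewer than $m(m+3)/2$ nonzero coordinates.

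## Introduction

When a game has a continuum of equilibria, an equilibrium-seeking algorithm has to choose among them. For Nesterov's accelerated gradient dynamics (NAGD) [1] in quadratic games, Paek [2, 3] computed this choice. Nonreal or negative eigenvalues of the pseudo-gradient matrix make the dynamics unstable (see also [4]). If the matrix is diagonalizable with nonnegative spectrum, the transverse modes die out like Bessel functions, and the limit is a linear function of the initial data. No equilibrium is preferred to another.

This paper shows that in nonlinear games this picture has a sharp boundary at the damping $2/t$. The transverse modes have amplitude $t^{-r/2}$, and their squares exert a force of size $t^{-r}$ along the equilibrium manifold. The resulting drift has speed $t^{1-r}$. For $r\le2$ this is not integrable, so a typical trajectory can stop only where the force vanishes. The dynamics then refine the set of equilibria, with no noise and no discretization.

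The force itself is classical. For conservative systems held near a manifold by a stiff potential, Rubin and Ungar [5], Takens [6] and Bornemann [7] derived an effective potential on bounded time intervals, in the limit of infinite stiffness. Our sharpness functional is theirs. In our selection theorems there is no small parameter, the time interval is infinite, and the first theorem allows nonconservative forces and resonances.

Cabot, Engler and Gadat [8] observed that non-isolated minimizers obstruct convergence for $r\le1$. The recent papers [9, 10] study motion along the minimizer set of specially constructed convex potentials, in order to disprove point convergence. Selection of flat minimizers is known for stochastic gradients [11, 12] and at the edge of stability [13], where noise or the step size supplies the fluctuations. We know of no earlier selection theorem of this kind for NAGD.

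### Notations and Preliminaries

The null space and range of a matrix are $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$, and $|\cdot|$ is the Euclidean norm. Smooth means $C^\infty$. The letters $C,c$ denote positive constants that may change from line to line. Differential inequalities for locally Lipschitz functions hold almost everywhere.

### Nesterov Accelerated Gradient Dynamics

For $r>0$ we consider
$$\ddot x+\gamma(t)\dot x+F(x)=0,\qquad \gamma(t)\triangleq\frac rt,\qquad t\ge t_0>0. \tag{1}$$
*Almost every initial condition* refers to Lebesgue measure on the pairs $(x(t_0),\dot x(t_0))$. *Almost every start at rest* refers to Lebesgue measure on $x(t_0)$, with $\dot x(t_0)=0$. For starts at rest we also allow $t_0=0$.

### Smooth Games and the Pseudo-Gradient

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R$ and has a smooth cost $J_i(x)$. The pseudo-gradient has components $F_i=\partial J_i/\partial x_i$, and $\mathcal G\triangleq DF$. We call the zeros of $F$ equilibria. They are Nash equilibria if each $J_i$ is convex in $x_i$. The game is *potential* if $F=\nabla f$.

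An equilibrium $p$ is **regular** if the following hold near $p$.

- The equilibria form a smooth manifold $M$ of dimension $d\ge1$ and codimension $m\ge1$, with $\mathcal N(\mathcal G(y))=T_yM$.
- There is a smooth positive definite matrix $\Sigma(y)$ on $M$ such that $\Sigma(y)\mathcal G(y)$ is symmetric positive semidefinite.

Given the first condition, the second holds whenever $\mathcal G(p)$ has $m$ distinct positive eigenvalues. In a potential game we take $\Sigma=I$, and the regular equilibria are the Morse–Bott local minimizers of $f$.

Let $\lambda_1\le\dots\le\lambda_m$ be the positive eigenvalues of $\mathcal G$, let $\omega_j\triangleq\sqrt{\lambda_j}$, and let $\Pi$ be the projector onto $\mathcal N(\mathcal G)$ along $\mathcal R(\mathcal G)$. A regular equilibrium $p$ is **drift-free** if
$$0\in\operatorname{conv}\big\{\Pi D^2F(p)[e,e]:\ |e|=1,\ \mathcal G(p)e=\lambda e,\ \lambda>0\big\}. \tag{2}$$

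This is robustness to trembles, in the spirit of Selten [14]. Perturb the actions by $\delta\xi$, where $\xi$ is a centered random choice among these eigenvectors. The expected pseudo-gradient at $p+\delta^2h$ is
$$\delta^2\big(\mathcal Gh+\tfrac12\mathbb E\,D^2F[\xi,\xi]\big)+o(\delta^2).$$
Condition (2) says that for some such $\xi$ a choice of $h$ cancels the leading term.

For weights $I_j\ge0$, define the **sharpness**
$$S_I(y)\triangleq\sum_{j=1}^mI_j\sqrt{\lambda_j(y)},\qquad y\in M. \tag{3}$$
Gradients and Hessians of $S_I$, $\lambda_j$ and $\omega_j$ are taken on $M$. In a potential game with simple eigenvalues, $\Pi D^2F[e_j,e_j]=\nabla\lambda_j$. In that case (2) says that $p$ is a critical point of some $S_I$ with $I\ne0$.

Finally, $p$ is **triad-free** if $\omega_j+\omega_k\ne\omega_l$ for all $j,k,l$. This holds if $\lambda_m<4\lambda_1$, and it allows repeated eigenvalues. The point is **nonresonant** if $k\cdot\omega\ne0$ for all $k\in\mathbb Z^m$ with $0<\sum|k_j|\le4$. Nonresonant points are triad-free, and both conditions are automatic for $m=1$.

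### Illustrative NAGD Trajectories

Let $J_1=x_1x_2^2$ and $J_2=x_2^2/2$. Every point of the line $x_2=0$ is a regular Nash equilibrium with $\mathcal G=\operatorname{diag}(0,1)$, and none is drift-free. Bessel asymptotics give $x_2=t^{-r/2}(a\cos(t+\vartheta)+o(1))$. Since $(t^r\dot x_1)'=-t^rx_2^2$, we get $\dot x_1\sim-\frac{a^2}2t^{1-r}$ when $a\neq0$. The trajectory then converges if and only if $r>2$.

Next let $f=\frac12(x_1x_2-1)^2$, for which $\lambda_1=x_1^2+x_2^2$ on the hyperbola of minimizers. For $r=3$, every point of the hyperbola is stable by Theorem 1. For $r=2$, Theorem 2 shows that almost every bounded trajectory along which $f\to0$ converges to $(1,1)$ or $(-1,-1)$.

### Scope of This Paper

Theorem 1 locates the threshold $r=2$ for regular equilibria of general games. Theorem 2 identifies the selected points in potential games. It also proves convergence for $r=2$, analytic $f$, and bounded solutions with regular nonresonant cluster points.

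Theorem 3 shows that each nonresonant nondegenerate local minimizer of a sharpness $S_I$ is approximately selected from suitable late starts, even for $r=3$. Theorem 4 is the application to sparsity, and needs no resonance assumption.

We do not treat discrete-time algorithms or singular equilibrium sets. For $r<2$ we do not prove that almost every trajectory converges.

## Projected Dynamics

Near a regular equilibrium, let $\varphi(y)$ parametrize $M$. We identify points of $M$ with their coordinates. Let the columns of $B(y)$ be a smooth $\Sigma(y)$-orthonormal basis of $\mathcal R(\mathcal G(y))$. Then $\mathcal GB=B\Omega^2$ with $\Omega(y)$ symmetric positive definite. Write
$$x=\varphi(y)+B(y)z,\qquad \dot x=D\varphi(y)u+B(y)v. \tag{4}$$

A *tube* is a set on which $y$ ranges over a compact set and $|z|$ is small. In a general game we keep $y$ in one chart. In a potential game $y$ is the nearest point of $M$, and the scalar quantities below do not depend on the chart or the frame, so any compact set of regular equilibria in one component of $M$ is allowed.

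All estimates concern solutions in a tube, with bounded velocity, at large times. The velocity is in fact small. If $x$ is bounded and $|F(x)|\le\delta$ eventually, integrating $\dot x(s)=(t/s)^r\dot x(t)+O(\delta(s-t))$ over $[t,t+\delta^{-1/2}]$ gives $\limsup|\dot x|\le C\sqrt\delta$.

**Proposition 1 (Projected equations).** *In the coordinates (4), equation (1) reads*
$$\begin{aligned}
\dot y&=u+O(|u||z|),\qquad \dot z=v+O(|u||z|),\\
\dot u&=-\gamma u-b[z,z]+O(|u|^2+|u||v|+|z|^3),\\
\dot v&=-\gamma v-\Omega^2z+q_1[u,u]+q_2[z,z]+O(|u||v|+|u|^2|z|+|z|^3).
\end{aligned}\tag{5}$$
*Here $b,q_1,q_2$ are quadratic maps depending smoothly on $y$, with $D\varphi\,b[z,z]=\frac12\Pi D^2F[Bz,Bz]$. The remainders are smooth functions of $(y,z,u,v)$.*

*In a potential game, the term of $\dot u$ quadratic in $u$ is $-\Gamma[u,u]$, where $\Gamma$ denotes the Christoffel symbols of $M$. The complex amplitude $A\triangleq(\Omega^{1/2}z+i\Omega^{-1/2}v)/\sqrt2$ then satisfies, up to cubic terms in $(z,u,v)$,*
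$$\dot A=-i\Omega A-\tfrac\gamma2(A-\bar A)+K_-[u]A+K_+[u]\bar A+\tfrac i{\sqrt2}\Omega^{-1/2}\big(q_1[u,u]+q_2[z,z]\big), \tag{6}$$
*where $K_-[u]$ is real skew-symmetric, $K_+[u]$ is real symmetric, and both are linear in $u$.*

*Proof.* Put $T=[D\varphi\ \ B]$. Differentiating (4) gives
$$\binom{\dot y}{\dot z}=\binom uv-T^{-1}DB[\dot y]z,\qquad \binom{\dot u}{\dot v}=-\gamma\binom uv-T^{-1}F(x)-T^{-1}DT[\dot y]\binom uv .$$
Inserting $F(x)=B\Omega^2z+\frac12D^2F[Bz,Bz]+O(|z|^3)$ yields (5).

In a potential game, the tangential part of $D^2\varphi[u,u]$ is $D\varphi\,\Gamma[u,u]$. The last $m$ rows of $T^{-1}$ are $B^\top$. So the mixed quadratic terms in $\dot z$ and $\dot v$ are $-K_0z$ and $-K_0v$, where $K_0=B^\top DB[u]$ is skew-symmetric.

Let $R=\Omega^{1/2}$ and $K=DR[u]R^{-1}-RK_0R^{-1}$. The mixed terms in the derivatives of $Rz$ and $R^{-1}v$ are $KRz$ and $-K^\top R^{-1}v$. This gives (6) with $K_\pm=(K\pm K^\top)/2$. $\square$

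**Tangential and transverse sizes.** Define
$$U\triangleq|D\varphi\,u|,\qquad Z^2\triangleq\tfrac12\big(z\cdot\Omega z+v\cdot\Omega^{-1}v+\gamma\,z\cdot\Omega^{-1}v\big),\qquad \rho\triangleq U+Z.$$
For large $t$, $\rho$ is comparable to $|u|+|z|+|v|$ and to $|\dot x|+|F(x)|$. If any pair $(z,v)$ solves $\dot z=v+g_1$, $\dot v=-\gamma v-\Omega(y)^2z+g_2$, direct differentiation of $Z^2$ gives
$$\big|\dot Z+\tfrac\gamma2Z\big|\le C\big(|g_1|+|g_2|+(|\dot y|+t^{-2})Z\big). \tag{7}$$

**Lemma 1 (Balance laws).**

1. *In every game,*
$$|\dot U+\gamma U|\le C\rho^2,\qquad\big|\dot Z+\tfrac\gamma2Z\big|\le C(\rho^2+t^{-2}Z). \tag{8}$$
2. *In a potential game with $f=0$ on $M$, the energy $H\triangleq\frac12|\dot x|^2+f(x)+\frac\gamma2z\cdot v$ is comparable to $\rho^2$, and*
$$\dot H+\gamma H=-\tfrac\gamma2U^2+O\big(t^{-1}\rho^2(\rho+t^{-1})\big). \tag{9}$$
3. *Over triad-free equilibria there is a function $n=Z^2+O(\rho^3)$ such that, in a potential game,*
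$$\dot n+\gamma n=O\big(\rho^2(\rho+t^{-1})^2\big). \tag{10}$$
*In a general game (10) holds with the additional error $O(U\rho^2)$.*

*Proof.* Part 1 follows from (5) and (7). For Part 2, the derivative of $\frac12|\dot x|^2+f$ is $-\gamma(U^2+|v|^2)$. Combine this with $f=\frac12|\Omega z|^2+O(|z|^3)$ and
$$(z\cdot v)'=|v|^2-|\Omega z|^2+O\big(\rho^2(\rho+t^{-1})\big). \tag{11}$$

For Part 3, $(Z^2)'+\gamma Z^2$ equals a cubic polynomial $P$ in $(u,A,\bar A)$, up to the error in (10). In a potential game we read $P$ from (6). The term $K_-[u]A$ contributes nothing, because $\operatorname{Re}(\bar A^\top K_-A)=0$. So in $(A,\bar A)$, each monomial of $P$ has degree one, degree three, or bidegree $(2,0)$ or $(0,2)$.

Let $L$ denote differentiation along $\dot A=-i\Omega(y)A$ at fixed $y$ and $u$. On these spaces of polynomials, $L$ has eigenvalues
$$\pm i\omega_j,\qquad \pm i(\omega_j+\omega_k\pm\omega_l),\qquad \pm i(\omega_j+\omega_k),$$
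and none is zero. Thus $L^{-1}P$ is smooth in $y$, even where eigenvalues cross. It is uniquely determined, hence independent of the frame. Its time derivative is $P+O(\rho^3(\rho+t^{-1}))$, so $n=Z^2-L^{-1}P$ works.

In a general game, put all terms of $P$ containing $u$ into the error $O(U\rho^2)$. The rest has degree three in $(A,\bar A)$ and is treated as above. $\square$

The next lemma is a simple form of a standard dichotomy, as in Merle and Zaag [15].

**Lemma 2 (Two competing rates).** *Let $\alpha<\beta$, and let $P,Q\ge0$ be locally Lipschitz with $P+Q>0$. Suppose that*
$$|t\dot P+\alpha P|+|t\dot Q+\beta Q|\le\eta(t)(P+Q),\qquad\eta(t)\to0 .$$
*There is $t_1$, depending only on $\alpha,\beta,\eta$, such that one of the following holds.*

1. *$P<Q$ for all $t\ge t_1$, and $Q\le t^{-\beta+o(1)}$.*
2. *$Q/P\to0$, and $P\ge t^{-\alpha-o(1)}$.*

*Proof.* Where $P>0$, the ratio $\theta=Q/P$ satisfies
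$$t\dot\theta\le-(\beta-\alpha)\theta+\eta(1+\theta)^2. \tag{12}$$
Choose $t_1$ beyond which $4\eta<\beta-\alpha$. If $\theta\le1$ at some $t\ge t_1$, then $\theta$ stays at most $1$ and tends to $0$. Otherwise $P<Q$ for all $t\geq t_1$. In each case, integrate the inequality for the larger of the two functions. $\square$

## Projected Analysis for General and Potential Games

### Transverse modes: almost every solution keeps oscillating

Call a solution **exceptional** if it is bounded, its cluster points are regular equilibria, and $|\dot x|+|F(x)|=O(t^{-r})$. In a quadratic game, these are the solutions whose Bessel modes vanish identically. Such solutions feel no lasting drift, so we first show that they are rare.

**Proposition 2 (Exceptional solutions are negligible).** *For almost every initial condition, the solution is not exceptional. In a potential game with $1<r\le2$, the same holds for almost every start at rest.*

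*Proof.* **Step 1 (Arbitrary initial conditions).** By countable exhaustion, fix a compact set of regular equilibria containing the cluster points, the constant in $O(t^{-r})$, and the time from which the bounds hold. At time $t$ the velocity lies in a ball of radius $Ct^{-r}$. The position lies within $Ct^{-r}$ of a compact piece of a manifold of positive codimension. So the states occupy volume $O(t^{-r(N+1)})$.

By Liouville's formula, the flow multiplies volume by exactly $(t_0/t)^{rN}$. The initial conditions therefore have measure $O(t^{-r})$ for every large $t$, hence measure zero.

**Step 2 (A better bound on $z$).** Now let $F=\nabla f$ and $1<r\le2$. Exceptional solutions converge, so we may also fix one chart.

Put $\tilde z=z-\Omega^{-2}q_1[u,u]$, and let $\tilde Z$ be $Z$ evaluated at $(\tilde z,v)$. By (5), (7) and $\rho=O(t^{-r})$,
$$t\tilde Z'\ge-\big(\tfrac r2+o(1)\big)\tilde Z-Ct^{-2r}.$$
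Hence $(t^{3r/4}\tilde Z)'\ge-Ct^{-1-5r/4}$ for large $t$. Since $t^{3r/4}\tilde Z\to0$, integrating to infinity gives $\tilde Z=O(t^{-2r})$. Therefore $|z|=O(t^{-2r})$, uniformly over the solutions considered.

**Step 3 (Differences).** Let $\delta$ denote the difference of two distinct such solutions. Let $P$ be $Z$ evaluated at $(\delta z,\delta v)$ and at the $y$ of the first solution. Let $Q=t^{-r}|\delta y|+|\delta u|$.

Consider the terms of (5) of degree at least two in $(z,u,v)$. They differ between the two solutions by
$$O\big(t^{-2r}|\delta y|+t^{-r}(|\delta u|+P)\big)=O\big(t^{-r}(P+Q)\big).$$
By Step 2, the same bound holds for $\delta(\Omega^2z)-\Omega^2\delta z$. So Lemma 2 applies with $\alpha=r/2$, $\beta=r$ and $\eta=Ct^{1-r}$. Its second alternative contradicts $P=O(t^{-r})$. Therefore
$$|\delta z|+|\delta v|\le C\big(t^{-r}|\delta y|+|\delta u|\big)\qquad(t\ge t_1). \tag{13}$$

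**Step 4 (Starts at rest).** Suppose that the starting points of these solutions have positive measure. Solutions depend smoothly on the starting point. For $t_0=0$ this follows from the integral form of (1).

At a density point, every direction is a limit of secant directions. So (13) holds on the whole $N$-dimensional space $\mathcal V$ of solutions of the linearized equation that start at rest. Since $\mathcal G$ is symmetric, the Wronskian $t^r(\delta_1x\cdot\delta_2\dot x-\delta_2x\cdot\delta_1\dot x)$ is constant, and hence zero on $\mathcal V$.

By (13), for fixed large $t$ the map $\delta\mapsto(\xi,\zeta)=(D\varphi\,\delta y,\ tD\varphi\,\delta u)$ embeds $\mathcal V$ in $T_yM\times T_yM$. Using (4), (13) and $B^\top D\varphi=0$, the vanishing of the Wronskian becomes
$$|\xi_1\cdot\zeta_2-\xi_2\cdot\zeta_1|\le o(1)\,|(\xi_1,\zeta_1)|\,|(\xi_2,\zeta_2)|\qquad(t\to\infty).$$
But a subspace of dimension $N>d$ in this $2d$-dimensional space contains a nonzero $(\xi,\zeta)$ together with $(-\zeta,\xi)$. This pair violates the inequality. $\square$

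The next lemma turns the nonintegrability of $t^{1-r}$ into a statement about every non-exceptional solution.

**Lemma 3 (Persistence of oscillations).** *Suppose that $r<2$, or that $r=2$ and either the game is potential or the equilibria in the tube are triad-free. A solution that eventually stays in the tube and satisfies $\int^\infty t\rho^2\,dt<\infty$ is exceptional.*

*Proof.* We may assume $\rho>0$, since otherwise the solution is constant. By (8),
$$|(t^{r/2}Z)'|\le Ct^{r/2-1}(t\rho^2+t^{-3}).$$
So $t^{r/2}Z$ converges. The limit is $0$, because $\int^\infty t^{1-r}dt=\infty$. Integrating from $t$ to infinity gives $Z=o(1/t)$. Also by (8),
$$U(t)\le Ct^{-r}\Big(1+\int^ts^r\rho^2\,ds\Big). \tag{14}$$
For $r\le1$ these two bounds already give $\rho=O(t^{-r})$.

For $r>1$, dominated convergence in (14) gives $U=o(1/t)$. So Lemma 2 applies to $(P,Q)=(Z,U)$ with $\alpha=r/2$, $\beta=r$ and $\eta=C(t\rho+t^{-1})$. In its first alternative, $t^r\rho^2$ is integrable, and (14) gives $\rho=O(t^{-r})$. It remains to exclude the second alternative, in which $\theta=U/Z\to0$.

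If $r<2$, the bound $Z\ge t^{-r/2-o(1)}$ contradicts $Z=o(1/t)$.

If $r=2$ and the game is potential, (12) gives $(\theta^2)'\le-\theta^2/t+C(t\rho^2+t^{-3})$. Hence $\int^\infty\theta^2\,dt/t<\infty$. By (9), $(\log t^2H)'\ge-C\theta^2/t-Ct^{-2}$. So $t^2H$ is bounded away from zero, which contradicts $\rho=o(1/t)$.

If $r=2$ and the equilibria are triad-free, (14) gives $\int^\infty U\,dt<\infty$. By Lemma 1, $(\log t^2n)'=O(U+t^{-2})$, which gives the same contradiction. $\square$

### General games: a Chetaev function and the threshold $r=2$

**Construction of the function.** Let $p$ be a regular equilibrium that is not drift-free, with coordinate $y=0$. Separating $0$ from the compact convex set in (2) gives $\ell\in\mathbb R^d$ such that $q(z)\triangleq\ell\cdot b(0)[z,z]$ is positive on every eigenvector of $\Omega(0)$.

Along the oscillator $\dot z=v$, $\dot v=-\Omega(0)^2z$, the time average of $q$ is
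$$\bar q(z,v)=\tfrac12\sum_\omega\big(q(z_\omega)+\omega^{-2}q(v_\omega)\big),$$
where $z_\omega,v_\omega$ are the components in the eigenspaces of $\Omega(0)$. This form is positive definite. The difference $\bar q-q$ contains only nonzero frequencies, so it is the derivative of a quadratic form $Q(z,v)$ along the oscillator. Set
$$V\triangleq(\kappa y-\ell)\cdot u+Q(z,v).$$
By (5),
$$\dot V+\gamma V\ge\bar q+\kappa|u|^2-C_0(|u|^2+|u||v|)-C_\kappa(|y|+\rho+t^{-1})\rho^2,$$
with $C_0$ independent of $\kappa$. Fix $\kappa$ large. Then, when $|y|$, $\rho$ and $1/t$ are small,
$$\dot V+\gamma V\ge c\rho^2,\qquad V=\frac d{dt}h(y)+O(\rho^2),\qquad h(y)\triangleq\tfrac\kappa2|y|^2-\ell\cdot y. \tag{15}$$

**Theorem 1 (The selection threshold).** *Let $p$ be a regular equilibrium of a smooth game.*

1. ***Selection.*** *Suppose that $r<2$, or that $r=2$ and either the game is potential or $p$ is triad-free. If $p$ is not drift-free, it has a neighborhood in which only exceptional solutions can remain for all large $t$. In particular, the initial conditions whose solutions converge to any such point form a null set.*

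2. ***No selection.*** *If $r>2$, then $(p,0)$ is Lyapunov stable for each fixed $t_0>0$. If $\delta=|x(t_0)-p|+|\dot x(t_0)|$ is small, the solution converges to an equilibrium*
$$x_\infty=p+\Pi(p)\Big(x(t_0)-p+\frac{t_0}{r-1}\dot x(t_0)\Big)+O(\delta^2).$$

*Proof.* **Part 1.** A solution that stays in a small neighborhood of $p$ eventually has small velocity, so (15) holds for large $t$. The functions $V$ and $h(y)$ are bounded. Integration by parts shows that $\int^t\gamma\,\frac d{ds}h(y)\,ds$ is bounded too.

Integrating the first inequality in (15), and absorbing the term $O(\gamma\rho^2)$, gives $\int^\infty\rho^2dt<\infty$. Hence $\int^tV\,ds$ is bounded. Multiplying the same inequality by $t$ gives
$$(tV)'+(r-1)V\ge ct\rho^2 .$$
If $\int^\infty t\rho^2dt=\infty$, then $tV\to+\infty$, which contradicts the boundedness of $\int^tV\,ds$. So the solution is exceptional by Lemma 3. Proposition 2 gives the last assertion.

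**Part 2.** Fix $\beta\in(1,r/2)$. By (8), $t\dot\rho\le-\beta\rho$ whenever $t$ is large and $t\rho$ is small. Suppose that these conditions hold at a time $t_1$, with $x(t_1)$ close to $p$. Then $t\rho$ decreases, the solution stays in the tube, and
$$\int_{t_1}^\infty\rho\,dt\le Ct_1\rho(t_1),\qquad\rho(t)\le C(t_1/t)^{r/2}\rho(t_1). \tag{16}$$
The second bound follows from the first and (8) by Gronwall's inequality.

Together with Gronwall's inequality on $[t_0,t_1]$, this gives stability, convergence, and $|u|+|z|+|v|=O(\delta t^{-r/2})$. By (5), $u(t)=(t_0/t)^ru(t_0)+O(\delta^2t^{1-r})$. Integrating $\dot y$ gives the formula. $\square$

**Remark 1 (Interpretation).** For $r=3$, Part 2 is the projection formula of [2] with a quadratic error. Part 1 cannot be seen in the linearization, which is stable at every regular equilibrium when $r>1$.

### Potential games: descent of sharpness along the equilibrium manifold

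In this subsection $F=\nabla f$. For a bounded solution, let $\Lambda$ be its set of cluster points. If $\Lambda$ consists of regular equilibria, then $\rho\to0$. Since $\Lambda$ is connected, we may take $f=0$ on the component of $M$ containing it.

**Lemma 4 (Rescaled energy).** *Let $1<r\le2$, and consider a bounded nonconstant solution whose cluster points are regular. Then $W\triangleq t^rH$ converges to a finite limit $W_\infty$, we have $W(s)\le CW(t)$ for large $t$ and $s\ge t$, and $\int^\infty t^{r-1}U^2dt<\infty$.*

*If $W_\infty>0$, then for every open set $O\subset\mathbb R^N$ containing the drift-free points of $\Lambda$,*
$$\int_{\{t\ge t_0+1\,:\ x(t)\notin O\}}\frac{dt}t<\infty. \tag{17}$$
*If $W_\infty>0$ and $r=2$, every point of $\Lambda$ is drift-free.*

*Proof.* By (9), $(\log W)'\le C(\rho+t^{-1})/t$. Since $\rho\to0$, this first gives $\rho\le t^{-r/2+o(1)}$. The right side is therefore integrable, and the first three claims follow from (9).

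Suppose $W_\infty>0$. Then $\rho$ is comparable to $t^{-r/2}$, so $1/t\le C\rho$. Let $p\in\Lambda$ not be drift-free. Take a smooth cutoff $0\le\chi(y)\le1$ that equals $1$ near $p$ and is supported where (15) holds. We have $|V|\le C(U+\rho^2)$ and $|\dot\chi|\le CU$. For large $t$, therefore,
$$(t^{r-1}\chi^2V)'\ge t^{r-1}\big(c\chi^2\rho^2-C\chi\rho U\big)\ge c'\chi^2/t-C't^{r-1}U^2 .$$
The function $t^{r-1}\chi^2V=O(t^{r/2-1})$ is bounded, so $\int^\infty\chi^2\,dt/t<\infty$. Covering $\Lambda\setminus O$ by finitely many such neighborhoods proves (17).

If $r=2$, then $|\dot y|\le C/t$. So $\chi^2$ is Lipschitz and integrable as a function of $\log t$. It tends to $0$, which contradicts $p\in\Lambda$. $\square$

**Averaging the oscillations.** Near a nonresonant point the positive eigenvalues are simple, and we take the columns of $B$ to be eigenvectors. The *action* of mode $j$ is
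$$n_j\triangleq|A_j|^2=\frac{v_j^2+\lambda_jz_j^2}{2\omega_j}.$$
Let $\varepsilon(t)$ be a positive multiple of $t^{-r/2}$. Define a slow time by $d\tau=\varepsilon\,dt$, and put $\mu\triangleq\gamma/(2\varepsilon)$. A subscript $\tau$ denotes a derivative.

**Lemma 5 (Averaged equations).** *Near a nonresonant regular equilibrium there is a smooth time-dependent change of variables that moves $(y,u,A)$ by $O((\rho+\gamma)^2)$. After this change, $w=u/\varepsilon$, $\hat A=A/\varepsilon$ and $I_j=|\hat A_j|^2$ satisfy*
$$\begin{aligned}
y_\tau&=w+\varepsilon g_1+\varepsilon^2h_1,\\
w_\tau&=-\mu w-\Gamma[w,w]-\nabla S_I(y)+\varepsilon g_2+\varepsilon^2h_2,\\
I_\tau&=\varepsilon g_3+\varepsilon^2h_3,\\
\hat A_\tau&=-i\varepsilon^{-1}\Omega(y)\hat A+\varepsilon h_4,
\end{aligned}\tag{18}$$
*as long as $(w,\hat A,\mu)$ is bounded and $\varepsilon$ is small. The $g_k$ are smooth functions of $(y,w,I,\mu)$. The $h_k$ are smooth functions of $(y,w,\hat A,\mu,\varepsilon)$.*

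*Proof.* We use the Poincaré normal form procedure. Adjoin the equation $\dot\gamma=-\gamma^2/r$, and put $X=(u,A,\bar A,\gamma)$. Give *order* $s$ to monomial vector fields $X^s\partial_y$ and $X^{s+1}\partial_X$ with coefficients smooth in $y$. Orders add under Lie brackets. The part of order zero is the rotation $L:\dot A=-i\Omega(y)A$.

Under the rotations $A_j\mapsto e^{i\vartheta_j}A_j$, each monomial field is multiplied by $e^{ik\cdot\vartheta}$ for some $k\in\mathbb Z^m$, which we call its *charge*. In orders one and two, $\sum|k_j|\le4$.

The bracket with $L$ preserves order and charge. On charge $k$ it acts as $-ik\cdot\omega(y)$ plus a nilpotent map. The nilpotent part comes from differentiating $\omega(y)$. It sends $\partial_y$-components to $\partial_A$- and $\partial_{\bar A}$-components, and annihilates all others. By nonresonance, the bracket is invertible for $k\ne0$, smoothly in $y$.

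The time-one maps of two real fields, of orders one and two, therefore remove all terms of nonzero charge in these orders. Neither field moves $\gamma$. The first does not move $y$, since $u\,\partial_y$ has charge zero. This gives the stated size of the change of variables.

The terms of order one and charge zero are unchanged. The charge-zero part of $z_j^2$ is $n_j/\omega_j$, and the coefficient of $z_j^2$ in $b[z,z]$ is $\frac12\nabla\lambda_j=\omega_j\nabla\omega_j$. Also, $K_-$ has zero diagonal. By Proposition 1, the equations up to order one are thus
$$\dot y=u,\qquad\dot u=-\gamma u-\Gamma[u,u]-\sum_jn_j\nabla\omega_j,\qquad\dot A=-i\Omega A-\tfrac\gamma2A .$$

The remaining terms of order two have charge zero, so they enter $\dot y$, $\dot u$ and $\dot n_j$ as functions of $(y,u,\gamma,n_1,\dots,n_m)$ only. Substituting $X=\varepsilon(w,\hat A,\bar{\hat A},2\mu)$ and $\dot\varepsilon=-\frac\gamma2\varepsilon$ gives (18). The terms of order two give the $g_k$. The Taylor remainder, with the order-two terms of $\dot A$, gives the $h_k$. $\square$

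**Theorem 2 (Selection of flat equilibria).** *Let $F=\nabla f$ and $1<r\le2$. Consider a bounded non-exceptional solution whose cluster set $\Lambda$ consists of regular equilibria.*

1. ***Approach to the drift-free set.*** *If all points of $\Lambda$ are triad-free, then $t^rZ^2$ has a positive limit and (17) holds. If also $r=2$, every point of $\Lambda$ is drift-free.*

2. ***Limiting weights and convergence.*** *If all points of $\Lambda$ are nonresonant, the limits $I^*_j=\lim t^rn_j(t)$ exist and $I^*\ne0$. If also $r=2$ and $f$ is real analytic, then $x(t)$ converges.*

3. ***Flatness of the limit.*** *If $x(t)$ converges to a nonresonant point $p$, then $\nabla S_{I^*}(p)=0$. Outside a further null set of initial conditions in $\mathbb R^{2N}$, also $\nabla^2S_{I^*}(p)\succeq0$.*

*Proof.* **Part 1.** By (10) and Lemma 4, $(t^rn)'=O(Wt^{-r})$, which is integrable. So $t^rZ^2$ converges.

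Suppose that the limit is $0$. Integrating from $t$ to infinity gives $t^rZ^2\le CW(t)(t^{1-r}+\rho)$, so $Z=o(\rho)$. Then $U^2=(2+o(1))H$, and (9) gives $H\le t^{-2r+o(1)}$. Hence $\int^\infty t\rho^2dt<\infty$, and the solution is exceptional by Lemma 3. This contradiction shows that the limit is positive. So $W_\infty>0$, and Lemma 4 applies.

**Part 2.** Take $\varepsilon=t^{-r/2}$, and cover $\Lambda$ by finitely many charts as in Lemma 5. In each chart, $w$ and $I_j$ differ by $O(\varepsilon)$ from the original $u/\varepsilon$ and $n_j/\varepsilon^2$. A partition of unity in $y$ therefore gives a globally defined tangent vector $w$ and weights $I$ with
$$y_\tau=w+O(\varepsilon),\qquad\frac{Dw}{d\tau}=-\mu w-\nabla S_I(y)+O(\varepsilon),\qquad I_\tau=O(\varepsilon), \tag{19}$$
where $D/d\tau$ is the covariant derivative on $M$. Since $\int^\infty\varepsilon\,d\tau=\int^\infty t^{-r}dt<\infty$, the weights converge. By Part 1, $\sum_jI_j^*=\lim t^rZ^2>0$.

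For $r=2$ we have $\tau=\log t$, $\mu=1$ and $I-I^*=O(e^{-\tau})$. We follow the argument of Haraux and Jendoubi [16]. Put $S=S_{I^*}$ and
$$E=S(y)+\tfrac12|w|^2+\kappa\langle\nabla S,w\rangle+C_1e^{-2\tau},\qquad\Delta=|w|+|\nabla S|+e^{-\tau}.$$
For small $\kappa$ and large $C_1$, (19) gives $E_\tau\le-c\Delta^2$. So $\Delta$ is square integrable. It is also Lipschitz, so it tends to $0$. Hence $E$ decreases to a number $S^*$, and $S=S^*$ on $\Lambda$.

If $f$ is analytic, so are $M$ and $S$ near $\Lambda$. The Łojasiewicz inequality [17] then gives $\vartheta\in[\frac12,1)$ with $|S-S^*|^\vartheta\le C|\nabla S|$ near $\Lambda$. Thus $(E-S^*)^\vartheta\le C\Delta$, and
$$-\frac d{d\tau}(E-S^*)^{1-\vartheta}\ge c\Delta\ge c'|y_\tau| .$$
So $y$ has finite length, and $x$ converges.

**Part 3, first-order condition.** We have $W=\frac12|w|^2+S_I(y)+o(1)$, so $|w|$ converges. Since $\int^\infty t^{r-1}U^2dt<\infty$, its limit is $0$. By (19), $w_\tau\to-\nabla S_{I^*}(p)$. As $\tau\to\infty$, this limit must vanish.

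**Part 3, second-order condition.** Fix a pair $(p,I^*)$ such that $p$ is a critical point of $S_{I^*}$ and $\nabla^2S_{I^*}(p)$ has an eigenvector $e$ with eigenvalue $\nu<0$. Write $\xi=(y,w,I)$ and $\xi^*=(p,0,I^*)$. Let $\mu_\infty\in\{0,1\}$ be the limit of $\mu$.

Let $\mathcal L$ be the linearization at $\xi^*$ of the first three equations of (18), with $\varepsilon=0$ and $\mu=\mu_\infty$. It has the eigenvector $(e,se,0)$, where the eigenvalue $s>0$ solves $s^2+\mu_\infty s+\nu=0$. Split vectors as $\delta_++\delta_-$, according to the eigenvalues of $\mathcal L$ with positive and nonpositive real parts. For some $\sigma>0$ and an inner product making the splitting orthogonal,
$$\langle\mathcal L\delta_+,\delta_+\rangle\ge2\sigma|\delta_+|^2,\qquad\langle\mathcal L\delta_-,\delta_-\rangle\le\sigma|\delta_-|^2 .$$

Consider two solutions for which $\xi$ stays in a small closed ball around $\xi^*$ for all $\tau\ge\tau_1$, with $\tau_1$ large. Let $\delta$ be the difference of their $\xi$-components, and let $\zeta=\varepsilon^{3/2}|\hat A^{(1)}-\hat A^{(2)}|$. The rotation $-i\Omega$ preserves norms, and $\varepsilon$ decreases. So (18) gives
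$$|\delta_\tau-\mathcal L\delta|\le\eta|\delta|+C\varepsilon^{1/2}\zeta,\qquad\zeta_\tau\le C\varepsilon^{1/2}|\delta|+C\varepsilon\zeta .$$
Here $\eta$ is as small as we wish if the ball is small and $\tau_1$ is large. The first bound uses that the $g_k$ depend on $\hat A$ only through $I$.

It follows that $\Theta=|\delta_+|^2-|\delta_-|^2-\zeta^2$ satisfies $\Theta_\tau\ge3\sigma\Theta$. Since $\Theta$ is bounded, $\Theta(\tau_1)\le0$. Thus two such states $(y,w,\hat A)$ at time $\tau_1$ cannot differ by a nonzero multiple of $(e,se,0)$. By Fubini's theorem these states form a null set, and so do their initial conditions. Countably many charts, balls and times $\tau_1$ cover all pairs $(p,I^*)$ and all solutions converging to them. $\square$

The next theorem is a converse, and it includes the classical value $r=3$. The initial position ranges over a fixed piece of $M$, while the limit is confined to an arbitrarily small one.

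**Theorem 3 (Capture by flat equilibria).** *Let $F=\nabla f$ and $r>1$. Let $p$ be a nonresonant regular equilibrium with $\nabla S_{I^*}(p)=0$ and $\nabla^2S_{I^*}(p)\succ0$ for some nonnegative weights $I^*$. There is $\delta>0$ such that for every $\delta'>0$ there is $\eta>0$ with the following property. Suppose that*
$$\frac1{\eta t_0}\le\varepsilon_0\le\sqrt{\frac\eta{t_0}},$$
*and that at time $t_0$*
$$|y-p|\le\delta,\qquad U\le\delta\varepsilon_0,\qquad|n_j/\varepsilon_0^2-I_j^*|\le\eta\quad(1\le j\le m).$$
*Then the solution converges to an equilibrium within distance $\delta'$ of $p$.*

*Proof.* Apply Lemma 5 with $\varepsilon=\varepsilon_0(t_0/t)^{r/2}$. The assumptions give
$$\varepsilon_0\le\eta^2,\qquad\mu(t_0)\le\frac{r\eta}2,\qquad\int\varepsilon\,d\tau=\frac{\varepsilon_0^2t_0}{r-1}\le\frac\eta{r-1},\qquad\mu_\tau=\Big(1-\frac2r\Big)\mu^2 .$$
Fix $\bar\mu\ge1$, and work while $\mu\le\bar\mu$ and $(y,w,I)$ is near $(p,0,I^*)$. On this interval $I=I^*+O(\eta)$.

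Let $p(I)$ be the nearby minimizer of $S_I$, given by the implicit function theorem. Put
$$E=\tfrac12|w|^2+S_I(y)-S_I(p(I))+\kappa\mu\langle\nabla S_I(y),w\rangle .$$
For $\kappa$ small in terms of $\bar\mu$, the function $E$ is comparable to $|w|^2+|y-p(I)|^2$, with constants independent of $\bar\mu$. By (18),
$$E_\tau\le-\mu|w|^2+\kappa\mu\big(C|w|^2-\tfrac12|\nabla S_I|^2\big)+C\varepsilon\sqrt E .$$
Decreasing $\kappa$ if necessary, we obtain
$$(\sqrt E)_\tau\le-c\mu\sqrt E+C\varepsilon, \tag{20}$$
where $c$ and $C$ depend on $\bar\mu$. In particular $\sqrt E$ increases by at most $O(\eta)$. So the solution stays in the chosen neighborhood if $\delta$ is small, independently of $\bar\mu$, and $\eta$ is small.

If $r\le2$, then $\mu$ does not increase and $\int\mu\,d\tau=\int\frac r{2t}dt=\infty$. By (20), $E\to0$. Hence $x$ converges to $p(\lim I)=p+O(\eta)$.

If $r>2$, then $\mu$ reaches $\bar\mu$ at some time $t_1$. The integral of $\mu\,d\tau$ up to $t_1$ is $\frac r{r-2}\log(\bar\mu/\mu(t_0))$, which tends to infinity as $\eta\to0$. By (20), $x(t_1)\to p$ as $\eta\to0$.

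For small $\eta$ we also have $t_1\rho(t_1)\le C_0t_1\varepsilon(t_1)=C_0r/(2\bar\mu)$, with $C_0$ independent of $\bar\mu$. By (16), the rest of the trajectory has length $O(1/\bar\mu)$. Choose $\bar\mu$ large and then $\eta$ small. $\square$

### Remarks on the slow dynamics

**Remark 2 (NAGD reappears on the manifold).** For $1<r<2$, with $\tau=\int_0^t\varepsilon$, the leading part of (19) is
$$\frac D{d\tau}y_\tau+\frac{r}{2-r}\,\frac1\tau\,y_\tau+\nabla S_I(y)=0 .$$
This is Nesterov's equation on $M$, with the sharpness as its objective. For $r=2$ it is replaced by the heavy-ball equation in the time $\log t$.

**Remark 3 (What is remembered).** For $m=1$ the weight only rescales $S_I$, so the candidate limits are the second-order critical points of $\lambda_1$ on $M$. For $m\ge2$ the initial condition determines which combination of curvatures is minimized. This involves $m-1$ parameters, however large the dimension of $M$.

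## Worked Example: Sparse Equilibria

Let player $i$ supply the amount $x_i^2$ of a bundle $a_i\in\mathbb R^m$, and let all players share the cost of missing a target $a_0$:
$$f(x)=\tfrac14|g(x)|^2,\qquad g(x)\triangleq\sum_{i=1}^Na_ix_i^2-a_0,\qquad F_i=(a_i\cdot g)\,x_i .$$
This is also the loss of a diagonal linear network with nonnegative coefficients. In such networks, gradient flow approaches sparse solutions in the limit of small initialization [18]. The effect of constant momentum is studied in [19].

Put $m_*=m(m+3)/2$ and let $N\ge m_*$. Call the data *generic* if both of the following hold.

- The target $a_0$ is not in the span of any $m-1$ of $a_1,\dots,a_N$.
- Any $m_*$ of the pairs $(a_i,a_ia_i^\top)$, $1\le i\le N$, form a basis of the space of pairs of a vector and a symmetric matrix.

These conditions hold outside a proper algebraic set, because the monomials of degrees one and two are linearly independent functions on $\mathbb R^m$.

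**Theorem 4 (Sparsity without small initialization).** *Suppose the data are generic.*

1. *Let $r=2$. For almost every initial condition, and for almost every start at rest, the following holds: if the solution is bounded and $f(x(t))\to0$, then each of its cluster points has fewer than $m_*$ nonzero coordinates.*
2. *For $1<r<2$, the same holds for solutions that converge to a zero of $f$.*
3. *If $r>2$ and $f$ has a zero, then a nonempty open set of initial conditions leads to zeros of $f$ with $N$ nonzero coordinates.*

*Proof.* **Step 1 (Drift-free points are sparse).** Let $E(x)$ be the $N\times m$ matrix with rows $x_ia_i^\top$, so that $F=Eg$. At a zero $p$ of $f$, genericity implies that $E$ has rank $m$. Since $\mathcal G=2EE^\top$, the point $p$ is regular.

Suppose $p_i\ne0$ for all $i$ in a set $\mathcal J$ of size $m_*$. Sums below run over $\mathcal J$. Choose coefficients $k_i$ with
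$$\sum k_ia_i=0,\qquad\sum k_ia_ia_i^\top=\mathrm{Id}.$$
Then $\sum k_iF_i/x_i=0$ identically near $p$.

An eigenvector $e$ of $\mathcal G(p)$ with eigenvalue $\lambda>0$ has the form $e_i=p_i\,a_i\cdot\nu$ with $\nu\ne0$. Differentiating the identity once shows that the vector with entries $k_i/p_i$ on $\mathcal J$, and zero elsewhere, lies in $\mathcal N(\mathcal G)$. Differentiating it twice along $e$ gives
$$\sum\frac{k_i}{p_i}D^2F_i[e,e]=2\lambda\sum k_i\frac{e_i^2}{p_i^2}=2\lambda|\nu|^2>0 .$$
So $p$ is not drift-free. Part 2 now follows from Theorem 1 and Proposition 2.

For Part 3, give the vanishing coordinates of a zero of $f$ small nonzero values. The rank condition lets us correct the other coordinates so that $g=0$ again. Then apply Theorem 1.

**Step 2 (Reduction of Part 1).** Let $r=2$. By Proposition 2, it suffices to consider a non-exceptional solution. Suppose it has a cluster point $p$ as in Step 1. By Lemma 4, $W_\infty=0$, that is, $\rho=o(1/t)$.

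As in the proof of Lemma 3, Lemma 2 applies to $(Z,U)$, and its first alternative would make the solution exceptional. So $U=o(\rho)$. Lemma 3 also gives
$$\Phi(t)\triangleq\int^ts\rho^2\,ds\to\infty .$$

Put $\nu(t)=(E^\top E)^{-1}E^\top\dot x$, with $E=E(x(t))$. Then
$$\dot\nu+\gamma\nu=-g+O(\rho^2),\qquad c|v|-C\rho^2\le|\nu|\le C\rho .$$
Multiplying (11) by $t$ and integrating gives $\int^ts|\Omega z|^2ds=\int^ts|v|^2ds+o(\Phi)$. Since $U=o(\rho)$, we conclude that for large $t$,
$$\int^ts|\nu|^2\,ds\ge c\,\Phi(t). \tag{21}$$

**Step 3 (The coordinates in $\mathcal J$ eventually keep their signs).** Fix $i\in\mathcal J$ and put $\psi=\dot x_i-(a_i\cdot\nu)x_i$. From $\ddot x_i+\gamma\dot x_i+(a_i\cdot g)x_i=0$ we obtain
$$\dot\psi=-\gamma\psi+O(\rho)\psi+O(\rho^2)x_i .$$
Lemma 2 therefore applies to $P=|x_i+t\psi|$ and $Q=|t\psi|$, with $\alpha=0$ and $\beta=1$. Here $P+Q>0$, because $x_i$ is a nonzero solution of a linear equation.

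The first alternative would give $x_i\to0$, contrary to $p_i\ne0$. So $x_i\ne0$ for large $t$, and $\phi_i\triangleq\psi/x_i=o(1/t)$. The vector $\phi=(\phi_i)_{i\in\mathcal J}$ satisfies $\dot\phi=-\gamma\phi+O(\rho^2+|\phi|^2)$. Hence $(t^2|\phi|^2)'\le-t|\phi|^2+o(t\rho^2)$, and
$$\int^ts|\phi|^2\,ds=o(\Phi(t)). \tag{22}$$

**Step 4 (A global Chetaev function).** Let $h=\sum k_i\log|x_i|$. We have $\dot x_i/x_i=a_i\cdot\nu+\phi_i$, so $t\dot h\to0$. The choice of the $k_i$ gives
$$(h+t\dot h)'=-t\sum k_i(a_i\cdot\nu+\phi_i)^2\le-\tfrac t2|\nu|^2+Ct|\phi|^2 .$$
By (21) and (22), $h(x(t))\to-\infty$. This is impossible, because $h$ is finite and continuous at the cluster point $p$. $\square$

**Remark 4 (When the hypotheses are automatic).** If $a_1,\dots,a_N$ lie in an open half-space through the origin, then $f$ is coercive and all solutions are bounded. The energy $\frac12|\dot x|^2+f$ then decreases to a critical value of $f$, by [8, Propositions 2.3 and 2.4]. So $f(x(t))\to0$ whenever the initial energy is below the least positive critical value.
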